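# The Exact Worst Case Bias Exponent of Regularized FIR Identification: How Far Model Selection Is From Minimax Optimal

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies ridge regularized least squares estimation of an impulse response satisfying $|g_i|\le\beta^i$, with $\beta<1$ known, by a finite impulse response (FIR) model of order $m$. The inputs are bounded and may come from any causal feedback. We give a ridge parameter, computed from the input record, that keeps the combined truncation and shrinkage bias below a polynomial in $m$ times $e^{-\eta(\beta)m}$ whenever the regularized Gram matrix has smallest eigenvalue at least one. The exponent is explicit and positive for every $\beta$, whereas the worst case bias of unregularized least squares diverges for $\beta>1/3$. We prove that $\eta(\beta)$ is optimal, even if the order and the ridge parameter are chosen in hindsight. The example uses a fixed second order plant and a bounded input that is persistently exciting at all orders, along a sequence of sample sizes. For bounded open loop inputs and Gaussian noise, the best tuning is guaranteed only a power $\kappa(\beta)<1$ of the minimax error. For $\beta$ near one, this power lies between $0.31(1-\beta)^2$ and $0.74(1-\beta)^2$.**

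***Index Terms*—Closed Loop System Identification, Model Selection, Lower Bounds, Orthogonal Polynomials**

## I. Introduction

When a stable system is fitted by an FIR model, the omitted coefficients leak into the retained ones through the autocorrelation of the input. In closed loop that autocorrelation is set by the controller. It is therefore natural to ask how much accuracy can be guaranteed regardless of the input.

Jones and Dahleh [1] address this setting by combining ridge regularization with a choice of model order. They bound the error under general feedback, select the order that minimizes the bound, and call the selection minimax optimal. At a fixed order, their bias term grows with the length of the record. They argue by example that feedback can make the bias very large, and they leave consistency for infinite impulse response (IIR) systems open.

The noise term in [1] comes from the self normalized inequality of [2], whose continuous time version cannot be improved in general [3]. Our subject is the bias. Its description as an approximation error weighted by the input spectrum is classical [4]. Convergence and minimax rates for growing orders are known when the excitation is uniform in the order [5], [6], and finite sample closed loop bounds appear in [7]. Regularization bias at a fixed order is studied in [8], and the asymptotic bias of orthogonal basis models in [9]. Experiments in [10] show that penalties which encode decay can outperform order selection. On the other hand, least squares with a tuned degree is nearly minimax for extrapolating analytic functions from an interval [11]. To our knowledge, neither the best input independent bias bound nor the resulting loss relative to the minimax error has been determined.

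In this paper, we find the exact exponent of that bias bound and a tuning rule that attains it under feedback. The rule yields a consistent order selection for IIR systems under persistent excitation. We then construct an input on which every order and every ridge parameter lose a power of the sample size against the minimax error.

The main observation is that a single zero free polynomial controls both sources of bias. Shrinkage is bounded by its modulus and leakage by the reciprocal of its modulus. A Harnack inequality that accounts for the degree then balances the two. Its extremal function is the one found by Lachance, Saff and Varga [12] for polynomials with a prescribed multiple zero. Measures of the same kind occur in the sharp Erdős–Turán inequality [13].

Section II fixes notation and section III formulates the problem. Section IV contains the main results, section V evaluates them for slowly decaying systems, and section VI concludes.

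## II. Notation and Preliminaries

We consider

$$y_t=\sum_{i\ge0}g_iu_{t-1-i}+e_t,\qquad |u_t|\le1,\qquad g\in\mathcal G=\{g:|g_i|\le\beta^i\}.$$

This is the second scenario of [1], after rescaling and a shift of index. The processes $u_t,e_t$ are adapted to a filtration $\mathcal F_t$, and $e_t$ is centered and $\sigma$-sub-Gaussian given $\mathcal F_{t-1}$. The data are $u_0,\dots,u_{T-1}$ and $y_1,\dots,y_T$. By *open loop* we mean the special case in which $u$ is deterministic, $u_t=0$ for $t<0$, and the $e_t$ are independent $N(0,\sigma^2)$ with $\sigma>0$.

For $1\le m\le T$, let $U$ have rows $(u_{t-1},\dots,u_{t-m})$ for $t=m,\dots,T$. Let $Y$ and $e$ be the corresponding vectors of outputs and noise. The estimator of [1] is

$$\hat g_{m,\lambda}=(V_m+\lambda I)^{-1}U^\top Y,\qquad V_m=U^\top U,\qquad \lambda\ge0,$$

with the pseudoinverse when $\lambda=0$. An input is *persistently exciting at all orders* if $\liminf_T\lambda_{\min}(V_m)/T>0$ for every $m$. For bounded inputs this is Assumption IV.5 of [1].

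A sequence $f$ is identified with $f(z)=\sum f_iz^i$. Its $\ell^2$ norm $\|f\|$ is also its $L^2$ norm for normalized Lebesgue measure $\mathrm{Leb}$ on the unit circle. We write $\|f\|_1$ for the $\ell^1$ norm, $\|f\|_\infty$ for the maximum on the circle, and $\|f\|_\mu$ for the $L^2(\mu)$ norm. Put

$$b=\log(1/\beta),\qquad R=1/\beta,\qquad k_w(z)=\frac1{1-\bar wz}.$$

Constants $C$ may change from line to line.

Let $B:\ell^1\to\ell^2$ be bounded and complex linear, and let $r_m=\beta(1+(1-\beta)/m)$. Cauchy's estimate gives $\|Bz^i\|\le r_m^{-i}\max_{|w|=r_m}\|Bk_w\|$. Summing over $i$,

$$\sup_{g\in\mathcal G}\|Bg\|\le\Big(1+\frac m{1-\beta}\Big)\max_{|w|=r_m}\|Bk_w\|.\tag{1}$$

We also use standard facts about orthogonal polynomials [14]. Let $\varphi_j$ be the orthonormal polynomials of a finite measure with infinite support on the circle, and let $\varphi_m^*(z)=z^m\overline{\varphi_m(1/\bar z)}$. Then $\varphi_m^*$ has no zeros in the closed unit disc. The number $\varphi_m^*(0)^2$ is the first diagonal entry of the inverse of the moment matrix of size $m+1$. For $|w|<1$,

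$$\sum_{j<m}|\varphi_j(w)|^2=\frac{|\varphi_m^*(w)|^2-|\varphi_m(w)|^2}{1-|w|^2}.\tag{2}$$

## III. Motivation and Problem Formulation

Apart from noise and the ends of the record, the estimator computes

$$\Pi_\lambda g=\arg\min_{\deg p<m}\ \|g-p\|_\mu^2+\lambda\|p\|^2,$$

where $\mu$ is the spectrum of the input. In this formula $\mu$ is any finite measure on the circle with infinite support. Our first question is how small $\|g-\Pi_\lambda g\|$ can be made, uniformly in $\mu$, by choosing $\lambda$.

The second question concerns minimax optimality. For an open loop input, define

$$\rho_T(u)=\inf_{\hat g}\sup_{g\in\mathcal G}\big(\mathbb E\|\hat g-g\|^2\big)^{1/2},\qquad
\bar\rho_T(u)=\inf_{m,\lambda}\sup_{g\in\mathcal G}\big(\mathbb E\|\hat g_{m,\lambda}-g\|^2\big)^{1/2},$$

where the first infimum is over all estimators. Let $\kappa(\beta)$ be the supremum of those $\kappa$ for which $\bar\rho_T(u)\le C\rho_T(u)^\kappa$ with $C$ independent of $u$ and $T$. If tuning $m$ and $\lambda$ were minimax optimal, even up to powers of $\log(1/\rho_T)$, we would have $\kappa(\beta)=1$.

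### A. A negative result without regularization

For an input with a fixed spectrum, a fixed $\lambda$ becomes negligible as $T\to\infty$ at each order, and the estimate tends to $\Pi_0g$. This case follows from two classical tools: Jacobi's representation of a least squares fit as an average of interpolants [15], and the interpolation remainder formula [16].

**Proposition III.1.** *For every $m$,*

$$\frac1{1+\beta}\le\frac{\sup_\mu\sup_{g\in\mathcal G}\|g-\Pi_0g\|}{\binom{2m}{m}^{1/2}\big(\frac\beta{1-\beta}\big)^m}\le\frac1{1-\beta}.$$

*The worst case bias therefore has order $m^{-1/4}(2\beta/(1-\beta))^m$. It tends to zero exactly when $\beta\le1/3$.*

*Proof.* Apply Cramer's rule to the normal equations and expand both determinants by the integral Cauchy–Binet formula. This expresses $\Pi_0g$ as the average of the interpolants of $g$ at $x_1,\dots,x_m$, under the probability measure proportional to $\prod_{i<j}|x_i-x_j|^2d\mu^{\otimes m}$.

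Each interpolation error equals $g[x_1,\dots,x_m,z]\prod_j(z-x_j)$. The divided difference of $z^i$ is a sum of $\binom im$ monomials. On the circle, the first factor is thus at most $\sum_i\binom im\beta^i=\beta^m/(1-\beta)^{m+1}$. The second factor has squared norm at most $\sum_j\binom mj^2=\binom{2m}m$.

For the lower bound, take $g=1/(1-\beta z)$ and shrink the support of $\mu$ to the point $1$. The error tends to $(\beta/(1-\beta))^m(z-1)^m/(1-\beta z)$. □

### B. The exponent

For $0<s\le1$ and $|z|<1$, define

$$\psi_s(z)=\sqrt{1+\frac{4s^2z}{(1-z)^2}},\qquad H_s(z)=\int_{-1}^z\frac{\psi_s(x)-1}{2x}\,dx.$$

On $(-1,1)$ the integrand equals $2s^2/((1-x)^2(1+\psi_s(x)))$. It is positive, increasing in $s$, and tends to zero with $s$. Let $s(\beta)$ be the largest $s\in(0,1]$ with $H_s(\beta)+H_s(-\beta)\le b$. With $s=s(\beta)$, set

$$\eta=b-H_s(\beta),\qquad M=b-H_s(\beta^2).\tag{3}$$

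Then $0<H_s(-\beta)\le\eta<M<b$. Since $H_1(z)=\log(2/(1-z))$, there are two regimes:

1) If $\beta\le\sqrt5-2$, then $s=1$ and $\eta=\log((1-\beta)/(2\beta))$.
2) If $\beta>\sqrt5-2$, then $s<1$ and $\eta=H_s(-\beta)$.

Let $E_s=\{e^{i\phi}:|\sin(\phi/2)|\ge s\}$. The next lemma describes the extremal function of [12].

**Lemma III.2.** *For $0<s\le1$ there is a conjugation symmetric probability measure $\nu_s$, consisting of an atom of mass $s$ at $1$ and a bounded density on $E_s$, such that*

$$h_s(z):=H_s(0)-\int\log|1-xz|\,d\nu_s(x)$$

*equals $\operatorname{Re}H_s(z)$ in the disc. The function $h_s$ is continuous on $\mathbb C\setminus\{1\}$, nonnegative on the closed disc, and zero on $E_s$. Moreover, $h_s(z)\le H_s(|z|)$ for $|z|<1$, and $h_s(R)=H_s(\beta)-b$.*

*Proof.* The Koebe function $z/(1-z)^2$ omits $(-\infty,-1/4]$ and maps the upper half disc into the upper half plane. Hence $\operatorname{Re}\psi_s>0$ in the disc, and $\operatorname{Im}\psi_s\ge0$ in its upper half. Herglotz's theorem gives $\psi_s(z)=\int\frac{1+xz}{1-xz}d\nu_s(x)$.

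Away from $1$, the function $\psi_s$ has continuous boundary values whose square is $1-s^2/\sin^2(\phi/2)$. Also $(1-r)\psi_s(r)\to2s$ as $r\to1$. These facts identify $\nu_s$, and integration gives the formula for $h_s$.

Next, $\partial_\phi h_s(re^{i\phi})=-\frac12\operatorname{Im}\psi_s(re^{i\phi})$. This is nonpositive for $0<\phi<\pi$ and vanishes on $E_s$. Together with $h_s(-1)=0$ and the minimum principle, it gives the stated inequalities and the vanishing on $E_s$. The last identity follows from $|1-xR|=R|1-x\beta|$. □

## IV. Model Selection With Arbitrary Inputs

We first recall the bound on the noise.

**Theorem IV.1** (Abbasi-Yadkori, Pál and Szepesvári [2])**.** *For each $m$, with probability at least $1-\delta$,*

$$e^\top U(V_m+I)^{-1}U^\top e\le\sigma^2\big(\log\det(V_m+I)+2\log(1/\delta)\big).$$

The bias requires two polynomial inequalities. Part (a) below is the Harnack inequality announced in the introduction. Part (b) is a growth estimate of the type proved in [12].

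**Lemma IV.2.** *Let $0<s<1$.*

*(a) Suppose $F$ has degree at most $n$, has no zeros in the open disc, and satisfies $\|F\|_\infty\le1$ and $|F(0)|=e^{-nH_s(0)-a}$ with $a\ge0$. Then, for $|w|=r<1$,*

$$e^{-nH_s(r)-C_{s,r}a}\le|F(w)|\le e^{-nH_s(-r)},$$

*where $C_{s,r}$ is continuous in $r$.*

*(b) Suppose $N$ has degree at most $n$ and a zero of multiplicity at least $sn$ at $1$. Then*

$$|N(R)|\le e^{n(b-H_s(\beta))}\max_{E_s}|N|.$$

*Proof.* Let $\Omega$ be the complement of $E_s$ in the Riemann sphere. For (b), the function $\log|N|+nh_s$ is subharmonic on $\Omega$, including at $1$ and $\infty$. It equals $\log|N|$ on $E_s$, so the maximum principle applies.

For (a), write $F=F(0)\prod_{j\le n}(1-a_jz)$ with $|a_j|\le1$. If $|a_j|<1$ and $|z|\le1$, then $\log|1-a_jz|$ is the average of $\log|1-xz|$ under the Poisson measure of $a_j$. On the closed disc we therefore have

$$h(z):=-\frac1n\log|F(z)|=h(0)-\int\log|1-xz|\,d\nu(x)$$

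for a probability measure $\nu$ on the circle. Extend $h$ to the plane by the right side.

Define a conformal map $\chi$ from $\Omega$ onto the unit disc by

$$\frac{2\chi}{1-\chi^2}=\frac{\sqrt{1-s^2}}s\cdot\frac{1-z}{1+z}.$$

It sends $1$ to $0$, sends the arc complementary to $E_s$ onto the imaginary diameter, and maps $(-1,1)$ decreasingly onto $(0,1)$.

Put $v=-\log|\chi|$ and $W=h-h_s+sv$. The term $sv$ cancels the atom of $\nu_s$, and the logarithmic terms at infinity cancel each other. Thus $W$ is superharmonic on $\Omega$ and harmonic off the circle. Its lower limit on $E_s$ is nonnegative, because $h$ is lower semicontinuous and nonnegative there. Hence $W\ge0$.

A nonnegative superharmonic function on the disc is a positive Poisson integral plus the Green potential of its Riesz measure [17]. So $W\circ\chi^{-1}$ is a positive mixture of Poisson kernels and of Green functions with poles $it$, $-1<t<1$. At the point $e^{-v}$, these kernels equal

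$$\tanh(v/2)\,\frac{\cosh v+1}{\cosh v-\cos\alpha}\qquad\text{and}\qquad\operatorname{artanh}(c\tanh v),\quad c=\frac{1-t^2}{1+t^2}.$$

Each kernel, divided by $v$, is nonincreasing in $v>0$. For the first, both $\tanh(v/2)/v$ and the fraction are nonincreasing. The second vanishes at zero and has the nonincreasing derivative $c/(1+(1-c^2)\sinh^2v)$.

It follows that $(h-H_s)/v$ is nonincreasing on $(-1,1)$. Its numerator at $0$ is $a/n$. Therefore

$$h(-r)\ge H_s(-r),\qquad h(r)\le H_s(r)+\frac{v(r)}{v(0)}\frac an.$$

Apply these inequalities to every rotation $F(e^{i\alpha}z)$. □

From now on $s=s(\beta)$. Let $\tilde u$ be the record $u_0,\dots,u_{T-1}$ extended by zeros. Let $\Gamma$ be the Toeplitz matrix of size $m+1$ with entries $\sum_t\tilde u_t\tilde u_{t+i-j}$. If $s=1$ or $\tilde u=0$, put $\lambda_m=0$. Otherwise let $\lambda_m$ solve

$$\lambda\,[(\Gamma+\lambda I)^{-1}]_{11}=e^{-2mH_s(0)}.\tag{4}$$

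The solution is unique, since $\Gamma$ is positive definite and the left side increases from $0$ to $1$. Put $\Lambda_m=\lambda_{\min}(V_m)+\lambda_m$.

**Theorem IV.3.** *There is a constant $C$, depending only on $\beta$, with the following property. For any $g\in\mathcal G$ and any feedback with $|u_t|\le1$, with probability at least $1-\delta$, every $m\le T$ with $\Lambda_m\ge1$ satisfies*

$$\|\hat g_{m,\lambda_m}-g\|\le Cm^Ce^{-\eta m}+\sigma\sqrt{\frac{2m\log(1+T)+4\log(T/\delta)}{\Lambda_m}}.\tag{5}$$

*Proof.* Write $\lambda=\lambda_m$ and $\mu=|\tilde u(z)|^2\,\mathrm{Leb}$. The moment matrix of $\mu$ is $\Gamma$. We first show that, for every nonzero record,

$$\sup_{g\in\mathcal G}\|g-\Pi_\lambda g\|\le Cm^Ce^{-\eta m}.\tag{6}$$

If $s=1$, this is Proposition III.1. Suppose $s<1$. Let $\varphi_j$ be orthonormal for $\mu_\lambda=\mu+\lambda\,\mathrm{Leb}$, and set $F=\sqrt\lambda\,\varphi_m^*$. Then $\|F\|\le1$, so $\|F\|_\infty\le\sqrt{m+1}$. Equation (4) says that $F(0)=e^{-mH_s(0)}$.

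Let $Q$ be the orthogonal projection in $L^2(\mu_\lambda)$ onto polynomials of degree less than $m$, and fix $|w|=r=r_m$. By the normal equations, $f=Qk_w-\Pi_\lambda k_w$ satisfies

$$\langle p,f\rangle_{\mu_\lambda}=\lambda\langle p,k_w\rangle=\lambda p(w)\qquad(\deg p<m).$$

Using (2),

$$\lambda\|f\|^2\le\|f\|_{\mu_\lambda}^2=\lambda^2\sum_{j<m}|\varphi_j(w)|^2\le\frac{\lambda|F(w)|^2}{1-r^2}.$$

Next, $k_w(z)\big(1-\varphi_m(z)/\varphi_m(1/\bar w)\big)$ is a polynomial of degree less than $m$. Comparing it with $Qk_w$ gives

$$\sqrt\lambda\,\|k_w-Qk_w\|\le\frac{\|k_w\varphi_m\|_{\mu_\lambda}}{|\varphi_m(1/\bar w)|}\le\frac{r^m}{(1-r)|\varphi_m^*(w)|}.$$

Together, these bounds yield

$$\|k_w-\Pi_\lambda k_w\|\le\frac1{1-r}\Big(|F(w)|+\frac{r^m}{|F(w)|}\Big).$$

Apply Lemma IV.2(a) to $F/\sqrt{m+1}$, with $a=\frac12\log(m+1)$. Since $r=\beta+O(1/m)$, the right side is at most

$$Cm^C\big(e^{-mH_s(-\beta)}+e^{-m(b-H_s(\beta))}\big)=2Cm^Ce^{-\eta m}.$$

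Now (1) gives (6).

We return to the finite record. Let $p=\Pi_\lambda g$. The full convolution matrix of $\tilde u$ with $m$ columns consists of $U$ and $2(m-1)$ further rows, which we collect in $U_0$. Let $\Delta_0$ hold the entries of $(g-p)*\tilde u$ on those rows. Let $\xi_t=\sum_{i\ge t}g_iu_{t-1-i}$ be the effect of the initial condition. Subtracting the two sets of normal equations gives

$$(V_m+\lambda I)(\hat g_{m,\lambda}-p)=U^\top(e+\xi)-U_0^\top\Delta_0.$$

Here $\|\xi\|\le C\beta^m$ and

$$\|U_0^\top\Delta_0\|\le2m^{3/2}\|g-p\|_1\le2m^{3/2}\big(\sqrt m\,\|g-p\|+C\beta^m\big).$$

If $\Lambda_m\ge1$, both $(V_m+\lambda I)^{-1}$ and $(V_m+\lambda I)^{-1}U^\top$ have norm at most one. Since $\eta<b$, we obtain

$$\|\hat g_{m,\lambda}-g\|\le Cm^Ce^{-\eta m}+\|(V_m+\lambda I)^{-1}U^\top e\|.\tag{7}$$

Finally, $V_m+I\preceq2(V_m+\lambda I)$. The square of the last term is therefore at most $2\Lambda_m^{-1}e^\top U(V_m+I)^{-1}U^\top e$. This comparison holds for every realization, so $\lambda$ may depend on the data. Apply Theorem IV.1 with $\delta/T$ to each $m$, and use $\det(V_m+I)\le(1+T)^m$. □

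The bias term in (5) does not involve the record length, the controller, or the conditioning of the input.

### A. Consistency

For $T\ge3$, let $\hat m$ be the largest $m\le T$ with $\Lambda_m\ge e^{2\eta m}\log T$, when such an $m$ exists.

**Corollary IV.3.1.** *Let $g\in\mathcal G$, and suppose that the feedback satisfies $|u_t|\le1$ and $\lambda_{\min}(V_m)/\log T\to\infty$ almost surely for every $m$. Then $\hat g_{\hat m,\lambda_{\hat m}}\to g$ almost surely.*

*Proof.* The hypothesis gives $\hat m\to\infty$. Take $\delta=T^{-2}$ in (5). By the Borel–Cantelli lemma, the error is eventually at most $C(1+\sigma)\hat m^Ce^{-\eta\hat m}$. □

### B. A Matching Lower Bound

We use the second order plant $g^\circ(z)=1/(1-\beta^2z^2)$, which belongs to $\mathcal G$.

**Theorem IV.4.** *Fix $\beta\in(0,1)$ and $\sigma,\tau>0$. There exist an open loop input with $|u_t|\le1$, persistently exciting at all orders, and integers $n_j,T_j\to\infty$ with $n_j/\log T_j$ tending to a positive constant, such that the following hold at $n=n_j$ and $T=T_j$.*

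*(i) For the plant $g^\circ$, with probability tending to one,*

$$\inf_{1\le m\le T,\ \lambda\ge0}\|\hat g_{m,\lambda}-g^\circ\|\ge e^{-(\eta+\tau)n}.$$

*(ii) $\rho_T(u)\le e^{-(M-\tau)n}$.*

*(iii) $\lambda_{\min}(V_n)\ge e^{4bn}$.*

The infimum in (i) is taken after the data and the plant are revealed, so it covers every selection rule. By (iii), the noise term of (5) at $m=n$ is $O(ne^{-2bn})$ for any ridge parameter and fixed $\delta$. Thus **no choice of ridge parameter allows an exponent larger than $\eta$ in (5).** Since $M>\eta$, parts (i) and (ii) differ by a power of $T$ when $\tau$ is small.

The input is built from sums of $n$ spectral lines distributed like $\nu_s$, with the strongest lines near frequency zero. A fit that matches many of these lines suffers leakage from the pole $\beta$. A fit that matches few of them suffers shrinkage at the pole $-\beta$.

*Proof.* It suffices to prove the result with $4\tau$ in place of $\tau$, where $4\tau<\min\{b,H_s(\beta)-H_s(-\beta)\}$.

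*Step 1: Discretization.* Choose an integer $K$ so large that $s'=s-3b/(K\eta)$ is positive and $b-H_{s'}(\beta)\le\eta+\tau$.

Call a real polynomial $f=\prod_{j\le d}(1-x_jz)$ with $|x_j|=1$ *regular* if

$$\Big|\frac{\log|f(z)|}d-H_s(0)+h_s(z)\Big|\le\tau\quad(|z|\le\beta),\qquad\frac{\log\|f\|_\infty}d\le H_s(0)+\tau.\tag{8}$$

This holds when the empirical measure of the $x_j$ is weakly close enough to $\nu_s$. Indeed, weak convergence gives uniform convergence of the potentials on compact subsets of the disc. The second inequality then follows from $h_s\ge0$ and $|1-x|\le\frac2{1+r}|1-rx|$ for $|x|=1$, with $r$ close to one.

To define $l$ *quantile points*, cut $E_s$ into $l$ arcs of equal $\nu_s$ mass and take the point that halves the mass of each. Fix $\theta\in(0,s)$ small enough for both of the following to hold:

1) For all large $q$, a real polynomial is regular if its points $x_j$ consist of $q$ points within $\theta$ of $1$ and $(1-s)q/s+O(1)$ quantile points, each moved by at most $\theta$. No quantile points are used when $s=1$.
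2) We have $\big|\log|(z-1)/(z-x)|\big|\le\tau$ for $|x-1|\le\theta$ and $z\in E_{s'}\cup\{R\}$.

Let $P\ge1$ be an integer and $J=1-z^P$. Every real polynomial $p$ satisfies $\langle p,g^\circ\rangle=(p(\beta)+p(-\beta))/2$. If $f$ is regular of large degree $d$, then (8) shows that the value of $Jf$ at $-\beta$ dominates its value at $\beta$. Since $H_s(-\beta)\le\eta$,

$$|\langle Jf,g^\circ\rangle|\ge e^{-(\eta+3\tau)d}\|Jf\|.\tag{9}$$

*Step 2: One stage of the input.* Let $A\ge1$ be a constant, chosen below. Let $n$ be a multiple of $2K$, large in terms of $P$ and all constants. Put $\varepsilon=e^{-An}$. Choose a multiple $L$ of $P$ in $[\varepsilon^{-4K},2\varepsilon^{-4K}]$, and put $T=2L$.

Choose nodes $x_1,\dots,x_n$ on the circle, listed in conjugate pairs. The first $2\lfloor sn/2\rfloor$ are equally spaced in the arc $|\phi|\le\theta/2$, and the others are quantile points. Move the nodes symmetrically, by $O(1/L)$, to $L$th roots of unity that are not $P$th roots of unity.

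Write $\omega_q=\prod_{j\le q}(1-x_jz)$. For even $q$, its zeros are the first $q$ nodes. The polynomial $\omega=\omega_n$ is regular.

In the rest of the proof, $C$ does not depend on $A$, $P$ or $n$. The nodes are separated by $c/n$ for a constant $c>0$. Hence the product of the distances from one node to any $l$ others is at least $l!\,(c'/n)^l\ge e^{-Cn}$. It follows that the Lagrange basis polynomials of any subset of the nodes are bounded by $e^{Cn}$ on $|z|\le R$. We fix $A$ so large that each of the finitely many expressions $e^{Cn}\varepsilon^{1/2}$ below is at most $e^{-3bn}$.

Divide the nodes into $K$ consecutive groups of size $n/K$. Give each node $x$ in group $\ell$ the amplitude $a_x=\varepsilon^\ell$, and let $v_t=\sum_xa_xx^t$. This signal is real, and $|v_t|\le n\varepsilon$.

In Steps 3 and 4, the input on $[0,T)$ is any signal bounded by one that equals $v$ plus a $P$-periodic signal. Let $\mu$ be the spectrum of its $L$-periodic extension. It has mass $a_x^2$ at each node, and its remaining mass lies on the zeros of $J$.

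Let $Sf$ be the response of $f$ to this periodic extension at times $t=m,\dots,T$. For $m\le L$, Parseval's identity gives

$$L\|f\|_\mu^2\le\|Sf\|^2\le2L\|f\|_\mu^2.\tag{10}$$

For every $m$, we have $Sf=Uf$ when $\deg f<m$. The noiseless output of $g\in\mathcal G$ differs from its periodic response by at most $\beta^t/(1-\beta)$ at time $t$.

*Step 3: Proof of (ii) and (iii).* For $\deg f<n$, inequality (10) and Lagrange interpolation give

$$\|Uf\|^2\ge L\varepsilon^{2K}e^{-Cn}\|f\|^2\ge e^{4bn}\|f\|^2.$$

This is (iii).

For (ii), let $\mathcal Ig=p(z)/\omega(\beta^2z)$, where $\deg p<n$ and $\mathcal Ig$ agrees with $g$ at the nodes. The statistic

$$\frac1{La_x}\sum_{t=L+1}^{2L}y_t\bar x^{\,t-1}$$

estimates $g(\bar x)$ with root mean square error at most $C/(\sqrt L\,\varepsilon^K)\le C\varepsilon$. Interpolating these statistics therefore estimates $\mathcal Ig$ with error at most $e^{Cn}\varepsilon\le e^{-3bn}$.

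Put $\zeta=1/\bar w$. The numerator of $k_w-\mathcal Ik_w$ has degree at most $n$ and vanishes at the nodes, so it is a multiple of $\omega$. Evaluating it at $\zeta$ gives

$$k_w-\mathcal Ik_w=\frac{\omega(\beta^2\zeta)}{\omega(\zeta)}\cdot\frac{\omega(z)}{\omega(\beta^2z)}\cdot k_w(z).$$

For $|\zeta|=R$, each ratio $|1-x_j\beta^2\zeta|/|1-x_j\zeta|$ equals $\beta$. For $|w|=r_n$ it is $\beta(1+O(1/n))$, so the first factor is at most $C\beta^n$. By (8) and Lemma III.2, the second factor is at most $e^{n(H_s(\beta^2)+2\tau)}$ on the circle. Now (1) gives $\|g-\mathcal Ig\|\le Cne^{-(M-2\tau)n}$ on $\mathcal G$, which proves (ii).

*Step 4: Proof of (i).* Write $\hat g=\hat g_{m,\lambda}$.

If $m\le\eta n/b$, the omitted tail alone gives an error of at least $\beta^{m+1}\ge\beta e^{-\eta n}$.

If $m>n+P$, then $U(J\omega)=0$. Since $\hat g$ lies in the range of $U^\top$, it is orthogonal to $J\omega$, and (9) gives the claim.

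It remains to treat $\eta n/b<m\le n+P$. Project $Y-Sg^\circ$ onto the range of $U$. The projection has expected squared norm at most $\sigma^2m+C$. By Markov's inequality, with probability $1-O(n^{-2})$ its norm is at most $n^2$ for all these $m$. The estimator depends on $Y$ only through $U^\top Y$, so on this event we may assume $\|Y-Sg^\circ\|\le n^2$. The remainder of the argument is deterministic and covers every $\lambda$.

Set $\ell=\lfloor smK/n\rfloor-1$ and $q=\ell n/K$. For large $n$,

$$s'(m+1)\le q\le sm-n/K.$$

In particular $1\le\ell<K$, the first $q$ nodes lie within $\theta$ of $1$, and $q+P<m$. The polynomial $Z=J\omega_q$ vanishes on the support of $\mu$, except at nodes of amplitude at most $\varepsilon^{\ell+1}$.

Let $Z_1$ be the polynomial of degree at most one with $Z_1(\pm R)Z(\pm R)=1$. Then $p=g^\circ(1-Z_1Z)$ is a real polynomial of degree less than $m$. Since $|Z(\pm R)|\ge(R-1)^{q+1}$,

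$$\|p\|\le e^{Cn},\qquad\|g^\circ-p\|_\mu\le e^{Cn}\varepsilon^{\ell+1}.$$

Put $\gamma=\sqrt{\lambda/L}$. Compare the ridge objective at $\hat g$ with its value at $p$, and use (10) and $L^{-1/2}\le\varepsilon^{\ell+1}$. This gives

$$\frac{\|Y-U\hat g\|}{\sqrt L}+\|g^\circ-\hat g\|_\mu\le e^{Cn}(\varepsilon^{\ell+1}+\gamma).\tag{11}$$

*Weak regularization: $\gamma\le\varepsilon^{\ell+1/2}$.* By (11), $|g^\circ-\hat g|\le e^{Cn}\varepsilon^{1/2}$ at the first $q$ nodes. The polynomial

$$N=(1-\beta^2z^2)(g^\circ-\hat g)$$

has degree at most $m+1$ and satisfies $N(R)=1$. Subtract its Lagrange interpolant at those nodes. The result $N_1$ vanishes at them, and $|N-N_1|\le e^{-3bn}$ on $|z|\le R$.

Apply Lemma IV.2(b), with parameter $s'$ and degree $m+1$, to $N_1\prod_{j\le q}(z-1)/(z-x_j)$. By the choice of $\theta$,

$$\|N_1\|_\infty\ge\tfrac12e^{-2\tau n}e^{-(m+1)(\eta+\tau)}.$$

Also $\|N\|_\infty\le2\sqrt{m+2}\,\|g^\circ-\hat g\|$. For large $n$, these bounds imply $\|g^\circ-\hat g\|\ge e^{-(\eta+4\tau)n}$.

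*Strong regularization: $\gamma>\varepsilon^{\ell+1/2}$.* Extend $\omega_q$ to a regular polynomial $f$ by adding $2\lfloor(1-s)q/(2s)\rfloor$ quantile points. Its degree is at most $q/s\le m-n/K$. Thus $\deg f\le n$ and $\deg(Jf)<m$ for large $n$.

Since $Z$ divides $Jf$, we have $\|Jf\|_\mu\le e^{Cn}\varepsilon^{\ell+1}$. The normal equation $\lambda\hat g=U^\top(Y-U\hat g)$, together with (10) and (11), gives

$$|\langle Jf,\hat g\rangle|\le e^{Cn}\varepsilon^{\ell+1}/\gamma\le e^{Cn}\varepsilon^{1/2}\le e^{-3bn}.$$

Since $\|Jf\|\ge|(Jf)(0)|=1$, comparison with (9) again yields $\|g^\circ-\hat g\|\ge e^{-(\eta+4\tau)n}$.

*Step 5: A single persistently exciting input.* Start with $u^{(0)}=0$ and $T_0=1$. Suppose $u^{(j-1)}$ has period $P=T_{j-1}$. Carry out Step 2 with $n=n_j$, obtaining $v$ and $T_j$. Let $v'$ be the $P$-periodic extension of $v_0,\dots,v_{P-1}$, and set

$$u^{(j)}=u^{(j-1)}-v'+v.$$

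This signal has period $T_j$, agrees with $u^{(j-1)}$ on $[0,P)$, and equals $v$ plus a $P$-periodic signal.

It has at least $n_j$ spectral lines. Hence, for some $c_j>0$, its root mean square response to each filter $f$ of degree less than $n_j$ is at least $c_j\|f\|_1$. Choose $n_j$ so large that

$$\sup_t|u^{(j)}_t-u^{(j-1)}_t|\le2n_je^{-An_j}\le2^{-j}\min\{1,c_1,\dots,c_{j-1}\}.$$

Define $u_t=\lim_ju_t^{(j)}$ for $t\ge0$. This input is bounded by one and equals $u^{(j)}$ on $[0,T_j)$, so Steps 3 and 4 apply at every $T_j$. It stays within $c_j/2$ of $u^{(j)}$, which gives $\liminf_T\lambda_{\min}(V_m)/T\ge c_j^2/4$ for $m\le n_j$. Finally, $n_j/\log T_j\to1/(4KA)$. □

### C. The Distance From Minimax Optimality

**Theorem IV.5.** *For every $\beta\in(0,1)$ and $\sigma>0$, with $\eta$ and $M$ given by (3),*

$$0<\frac\eta b\le\kappa(\beta)\le\frac\eta M<1.$$

*Proof.* On the input of Theorem IV.4, we have $\bar\rho_T\ge\frac12e^{-(\eta+\tau)n}$ and $\rho_T\le e^{-(M-\tau)n}$ for large $j$. Letting $j\to\infty$ and then $\tau\to0$ gives the upper bound.

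For the lower bound, take any open loop input and write $\rho=\rho_T(u)>0$. Since $\bar\rho_T$ is bounded, as seen by letting $\lambda\to\infty$, we may assume that $\rho$ is small. Set $m=\lfloor b^{-1}\log(1/(3\rho))\rfloor$.

Let $f\in\mathbb R^m$ be a unit vector, and let $Xf$ be its noiseless response at times $1,\dots,T$. Both plants $\pm3\rho f$ belong to $\mathcal G$. Suppose that $3\rho\|Xf\|\le\sigma$. Every test between these plants then has average error probability at least $\Pr\{N(0,1)>1\}>0.15$. Every estimator would have worst case mean square error at least $0.15(3\rho)^2>\rho^2$, a contradiction.

Thus $\|Xf\|>\sigma/(3\rho)$ for all such $f$, which also forces $m\le T$. Removing the first $m-1$ rows costs at most $m^2$ in squared norm. For small $\rho$,

$$\Lambda_m\ge\frac{\sigma^2}{9\rho^2}-m^2\ge\frac{\sigma^2}{10\rho^2}\ge1.$$

The last term of (7) has mean square at most $\sigma^2m/\Lambda_m\le10m\rho^2$. Therefore

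$$\bar\rho_T(u)\le Cm^Ce^{-\eta m}+\sqrt{10m}\,\rho\le C\rho^{\eta/b}\log^C(1/\rho).\qquad\square$$

## V. Slowly Decaying Systems

The exponents simplify as $\beta\to1$. Define

$$I_a(k)=\frac12\int_a^\infty\Big(\sqrt{1+k^2/y^2}-1\Big)dy=\frac12\Big(k\operatorname{arsinh}\frac ka-\sqrt{a^2+k^2}+a\Big).$$

Let $k_0\approx2.2334$ be the positive solution of $I_1(k_0)=1$.

**Corollary V.1.** *As $\beta\to1$,*

$$\eta\sim\frac{k_0^2}{16}(1-\beta)^3,\qquad M\sim(1-I_2(k_0))(1-\beta).$$

*In particular, $0.31(1-\beta)^2\le\kappa(\beta)\le0.74(1-\beta)^2$ for $\beta$ sufficiently close to one.*

*Proof.* Put $s=k(1-\beta)/2$ and substitute $x=1-(1-\beta)y$ in the integral defining $H_s$. After division by $1-\beta$, the integrand is dominated by $k^2/(2y^2)$. Hence, locally uniformly in $k>0$,

$$H_s(\beta)\sim(1-\beta)I_1(k),\qquad H_s(\beta^2)\sim(1-\beta)I_2(k).$$

Directly from the integral, $H_s(-\beta)\sim(1-\beta)s^2/4$. Since $b\sim1-\beta$, monotonicity in $s$ gives $2s(\beta)/(1-\beta)\to k_0$. Both asymptotic formulas follow. Their constants are $k_0^2/16\approx0.3118$ and $1-I_2(k_0)\approx0.4253$, and Theorem IV.5 gives the last claim. □

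The simulations in [1] use $\beta=0.9$. Numerical evaluation of (3) at this value gives $s\approx0.117$, $\eta\approx3.6\times10^{-4}$ and $M\approx0.045$. The resulting bounds on $\kappa(0.9)$ are approximately $0.0034$ and $0.0081$.

## VI. Conclusion

For bounded inputs and a known decay rate, we determined the best exponent in an input independent bias bound for ridge regularized FIR identification. A tuning rule based on the input record attains it under arbitrary feedback. We also showed that tuning the order and the ridge parameter is not minimax optimal under persistence of excitation at all orders. The power of the minimax error that it guarantees has order $(1-\beta)^2$ as $\beta\to1$.

These are worst case statements. The example has excitation constants that deteriorate with the order, as [1] permits, and the loss is shown along a sequence of sample sizes. It does not apply to inputs whose spectrum is bounded away from zero. The exact value of $\kappa(\beta)$ remains open: our two bounds differ by a factor tending to about $2.35$ as $\beta\to1$.
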